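\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\piD}{\pi_{\mathsf{D}}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Mom}{\mathsf{M}_2}
\newcommand{\err}{\mathsf{r}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CP}{C_{\mathrm{P}}}

\title{Sharp Wasserstein Convergence of Score-based Generative Models for Semiconvex and Discontinuous Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
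\maketitle

\begin{abstract}
\noindent Outside the log-concave setting, existing order-one Wasserstein-2 bounds for Score-based Generative Models (SGMs) contain the exponential of the time integral of a one-sided Lipschitz constant of the score. This integral overestimates the error for multimodal targets, and a single jump of the density can make it infinite. We replace it by the Wasserstein stability constant of the exact denoising kernel. When this constant is finite, $N$ steps of the Euler--Maruyama or DDPM sampler give a discretization error $O(\sqrt d/N)$, with no logarithmic factor, no early stopping and no regularity of the learned score. The result covers the semiconvex potentials of Bruno and Sabanis, weakly log-concave targets, and all their bounded measurable perturbations. For a $K$-semiconvex potential that is strongly convex at distances larger than $R$, our constant is $e^{KR^2/16}$ up to polynomial factors. Lower bounds show that the rate $\sqrt d/N$ and the exponent $KR^2/16$ are both optimal.
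\end{abstract}

\section{Introduction}

Score-based Generative Models (SGMs) \citep{ho,song} sample from a data distribution $\piD$ on $\R^d$ by simulating the time reversal of a noising diffusion. The drift of the reversed process involves the score of the noised data, which has to be learned. The output therefore carries three errors, due to the initialization, to the learned score and to the time discretization. In the Wasserstein distance of order two, the main difficulty is to understand how much the backward dynamics amplifies them.

\citet{bs} studied this question for $\piD\propto e^{-U}$, where $U$ is $K$-semiconvex, is $\mu$-strongly convex at distances larger than $R$, and may have a discontinuous gradient. For a stepsize $\gamma$, their discretization error is $O(\sqrt{d\gamma})$, or at best $O(d\gamma)$ when the learned score is smoother, with constants that grow faster than exponentially in the time horizon. Bounds of order $\sqrt d/N$ for $N$ steps, up to logarithms, have since been proved by \citet{avd}, \citet{st}, \citet{koike} and \citet{zpw}. For weakly convex potentials with no upper bound on the curvature, the best estimate we know is that of \citet[Theorem 3.2]{koike}. It has the form $e^{\bar g}\sqrt{d\log N}/N$, where $\bar g$ is the time integral of a one-sided Lipschitz constant of the score.

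The factor $e^{\bar g}$ comes from Gr\"onwall's lemma, and it has two drawbacks. First, $\bar g$ is already infinite for a Gaussian density multiplied by a step function. Second, for the potentials of \citet{bs}, the available estimate of $\bar g$ is at least of order $(K+\mu)^2R^2/\mu$, while the energy barrier between two modes is only of order $KR^2$. This leads to the following question.
\begin{center}
\textit{Do SGMs converge at the optimal rate when the one-sided Lipschitz constant of the score is not integrable, and what is the true cost of non-convexity?}
\end{center}
We answer both parts.
\begin{itemize}[leftmargin=*]
\item If the law of the data given a noisy observation is $W_2$-Lipschitz in the observation, the discretization error is $O(\sqrt d/N)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:graded}). This hypothesis is strictly weaker than that of \citet[Theorem 3.2]{koike} and allows discontinuous potentials. The logarithm and the early stopping also disappear.
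\item For the potentials of \citet{bs}, the constant is $e^{KR^2/16}$ times a polynomial in $K$, $R$ and $1/\mu$. Constant steps give order one as soon as the Fisher information is finite (Theorem~\ref{thm:const}). The exponent cannot be lowered, either in the score term or in the constant-step discretization term (Theorem~\ref{thm:lower}).
\item Under the hypotheses of the first main theorem of \citet{bs}, the dimension dependence of that theorem and the rate of their second theorem hold together (Theorem~\ref{thm:aux}).
\end{itemize}

The main proof uses Gr\"onwall's lemma only on short blocks of steps, where it costs a numerical constant. The error of each block is then carried to the final time by the exact backward kernel. That kernel is a posterior distribution, on which the starting point acts by an exponential tilt. Its stability therefore follows from a Poincar\'e inequality, which is robust under non-smooth perturbations of the potential.

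\textit{Notation.} The law of a random vector $\xi$ is $\Law(\xi)$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$. The distance $W_2(\nu,\nu')$ is the infimum of $\|\xi-\xi'\|$ over $\xi\sim\nu$ and $\xi'\sim\nu'$. The operator and Frobenius norms are $|\cdot|_{\mathrm{op}}$ and $|\cdot|_F$. We write $\Cov(\nu)$ for the covariance matrix of $\nu$. The Poincar\'e constant $\CP(\nu)$ is the best constant in $\operatorname{Var}_\nu(f)\le \CP(\nu)\int|\nabla f|^2\rmd\nu$ over bounded Lipschitz $f$. The letter $C$ denotes a numerical constant, which may change from line to line and depends on no parameter.

\section{Technical Background for OU-based SGMs}

Let $\piD$ have a finite second moment. The forward process is the Ornstein--Uhlenbeck (OU) process
\[
\rmd X_t=-X_t\,\rmd t+\sqrt2\,\rmd B_t,\qquad X_0\sim\piD,
\]
with invariant measure $\pi_\infty=\mathcal N(0,I_d)$. We denote by $p_t$ the law of $X_t$ and, for $t>0$, its smooth positive density. Set
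\[
\sigma_t^2=1-e^{-2t},\qquad \lambda_t=e^{-2t}/\sigma_t^2,\qquad \Mom=\sqrt d+\|X_0\|.
\]
Then $1+\lambda_t=\sigma_t^{-2}$, $\|X_t\|\le\Mom$ and $W_2(p_t,\pi_\infty)\le e^{-t}\Mom$. As in \citet{bs}, we count $\Mom$ as $O(\sqrt d)$ when discussing rates. The law of $X_0$ given $X_t=x$ is
\begin{equation}\label{eq:post}
\pi_{t,x}(\rmd z)\propto\exp\Big(e^{-t}\sigma_t^{-2}\langle x,z\rangle-\tfrac12\lambda_t|z|^2\Big)\,\piD(\rmd z).
\end{equation}
More generally, for $0\le r\le t$, let $P_{t,r}(x,\cdot)$ be the law of $X_r$ given $X_t=x$. For a horizon $T>0$, these are the transition kernels, from time $T-t$ to time $T-r$, of the backward SDE \citep{hp}
\begin{equation}\label{eq:back}
\rmd\bar Y_u=b_{T-u}(\bar Y_u)\,\rmd u+\sqrt2\,\rmd\bar B_u,\qquad b_t(x)=x+2\nabla\log p_t(x).
\end{equation}
Its paths extend continuously to $u=T$, and $p_tP_{t,r}=p_r$.

The score $\nabla\log p_t(x)$ is replaced by a measurable estimator $s(t,\hat\theta,x)$. The trained parameter $\hat\theta$ may be random, and it is independent of the noise used for sampling. A \emph{grid} is a sequence of forward times
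\[
T=t_0>t_1>\dots>t_N,\qquad t_N\in[0,1],\qquad \gamma_k:=t_k-t_{k+1}\le1.
\]
The case $t_N=0$ means that there is no early stopping. Put $u_k=T-t_k$ and $Z_{k+1}=\gamma_k^{-1/2}(\bar B_{u_{k+1}}-\bar B_{u_k})$. Starting from an independent $Y_0\sim\pi_\infty$, the Euler--Maruyama (EM) scheme is
\begin{equation}\label{eq:EM}
Y_{k+1}=Y_k+\gamma_k\big(Y_k+2s(t_k,\hat\theta,Y_k)\big)+\sqrt{2\gamma_k}\,Z_{k+1}.
\end{equation}
With constant steps, this is the algorithm of \citet{bs}. We also treat the DDPM sampler, in the form studied by \citet{koike}:
\begin{equation}\label{eq:DDPM}
Y_{k+1}=e^{\gamma_k}\big(Y_k+\sigma_{\gamma_k}^2s(t_k,\hat\theta,Y_k)\big)+\sigma_{\gamma_k}Z_{k+1}.
\end{equation}

\section{Wasserstein Convergence Analysis for SGMs}

\subsection{Assumptions}

Our general condition on the data concerns only the posteriors \eqref{eq:post}.

\begin{assumption}\label{as:stab}
There are $S,L\ge1$ such that, for all $t>0$ and $x,y\in\R^d$,
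\[
\text{(i)}\quad W_2(\pi_{t,x},\pi_{t,y})\le Se^{-t}|x-y|,\qquad\qquad\text{(ii)}\quad \Cov(\pi_{t,x})\preceq L\sigma_t^2I_d.
\]
\end{assumption}

\begin{remark}
The Jacobian in $x$ of the mean of $\pi_{t,x}$ is $e^{-t}\sigma_t^{-2}\Cov(\pi_{t,x})$. Hence (i) implies (ii) with $L=S$, and (i) is the only real hypothesis. We keep two constants because $L$ can be exponentially smaller than $S$. For $\piD=\pi_\infty$ one has $S=L=1$.
\end{remark}

The principal special case is the class of \citet[Assumption 2]{bs}.

\begin{assumption}\label{as:semi}
We have $\piD(\rmd x)\propto e^{-U(x)}\rmd x$ with $U:\R^d\to\R$. There are $K,R\ge0$ and $\mu>0$ such that $U+\frac K2|\cdot|^2$ is convex and, at points of differentiability,
\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\mu|x-y|^2\qquad\text{whenever }|x-y|\ge R.
\]
\end{assumption}

The score error is measured along the iterates, as in \citet{gnz,gso,koike,zpw}.

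\begin{assumption}\label{as:score}
The numbers $\varepsilon_k=\|\nabla\log p_{t_k}(Y_k)-s(t_k,\hat\theta,Y_k)\|$, $0\le k<N$, are finite. We set
\[
\mathcal E=\sum_{k<N}\gamma_ke^{-t_k}\varepsilon_k.
\]
\end{assumption}

\begin{remark}
Whatever the horizon, $\mathcal E\le\max_k\varepsilon_k$ and $\mathcal E^2\le\frac12\sum_k\gamma_k\varepsilon_k^2$. No continuity of $s$ is required. In this generality, a small error under the forward marginals would not be enough for $W_2$ convergence \citep{zhou}.
\end{remark}

\citet{bs} measure the score error along a continuous auxiliary process instead. The next assumption follows from their Assumptions 1, 3.a and 4. It is used only in Theorem~\ref{thm:aux}.

\begin{assumption}\label{as:aux}
There are $\ell\ge0$, $\alpha\in(0,1]$ and a square-integrable $D=D(\hat\theta)$ such that, for $t,t'\in[0,T]$ and $x,x'\in\R^d$,
\[
|s(t,\hat\theta,x)-s(t',\hat\theta,x')|\le D|t-t'|^\alpha+\ell|x-x'|,\qquad|s(t,\hat\theta,0)|\le D.
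\]
Moreover, let $Y^{\mathrm{aux}}$ solve \eqref{eq:back} with $s$ in place of the score and $Y_0^{\mathrm{aux}}=Y_0$. For some $\epsilon\in(0,1)$ with $\epsilon<T$,
\[
\int_0^{T-\epsilon}\|\nabla\log p_{T-u}(Y^{\mathrm{aux}}_u)-s(T-u,\hat\theta,Y^{\mathrm{aux}}_u)\|^2\,\rmd u\le\varepsilon_{\mathrm{SN}}.
\]
\end{assumption}

\subsection{Assumption \ref{as:stab} and Convexity Properties of the Data Distribution}

The link between Poincar\'e inequalities and Wasserstein continuity of posteriors is due to \citet{dm}. We use it in the following form. The proofs for this subsection are in Appendix~\ref{app:classes}.

\begin{lem}\label{lem:tilt}
Let $\piD$ have a density, and let $\Lambda,L\ge1$. Suppose that $\CP(\pi_{t,x})\le\Lambda\sigma_t^2$ and $\Cov(\pi_{t,x})\preceq L\sigma_t^2I_d$ for all $t,x$. Then Assumption~\ref{as:stab} holds with $S=\sqrt{\Lambda L}$. The covariance bound always holds with $L=\Lambda$.
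\end{lem}

\begin{prop}\label{prop:classes}
Assumption~\ref{as:stab} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{as:semi} holds. With $A=1+\mu^{-1}+(1+K)R^2$, one can take
\begin{equation}\label{eq:SL}
S=4Ae^{KR^2/16},\qquad L=8A.
\end{equation}
\item $\piD\propto e^{-V-W}$, where $W$ is measurable with $\sup W-\inf W\le\omega$, and $V$ is locally Lipschitz with
\[
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\mu|x-y|^2-G|x-y|
\]
for some $\mu>0$, $G\ge0$ and all $x,y$ outside a null set. One can take $S=L=3(1+\mu^{-1})e^{\omega+G^2/(4\mu)}$.
\item $I_d+\nabla^2\log p_t\preceq e^{-2t}g(e^{-2t})I_d$ for all $t>0$, where $g:(0,1)\to[0,\infty)$ is non-decreasing and $\bar g=\int_0^1g<\infty$. One can take $S=e^{\bar g}$ and $L=1+\bar g$.
\item $\piD$ is a product of measures satisfying Assumption~\ref{as:stab} with common constants $S,L$. The same constants work for $\piD$.
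\end{enumerate}
\end{prop}

\begin{remark}
Case (c) is the hypothesis of \citet[Theorem 3.2]{koike}. As explained there, it contains the settings of \citet{avd} and \citet{st}. In case (b), $V$ may be any potential satisfying Assumption~\ref{as:semi}, with $G=(K+\mu)R$, or any weakly convex potential in the sense of \citet{gso}.
\end{remark}

\subsection{Main Results - Optimal Rate and Optimal Dependence on Non-convexity}

We group the steps of a grid by signal-to-noise ratio. For $i\in\mathbb Z$, let $J_i=\{k<N:\ e^{-i-1}<\lambda_{t_k}\le e^{-i}\}$. With $\max\emptyset=0$, set
\begin{equation}\label{eq:mesh}
\Delta=\sum_{i\in\mathbb Z}\ \max_{k\in J_i}\gamma_k\sqrt{\lambda_{t_k}},\qquad\Gamma=\sum_{k<N}\gamma_k^2\big(1+Se^{-2t_k}\big).
\end{equation}
The upper bounds below are proved in Appendix~\ref{app:main}, and the lower bounds in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:main}
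Let Assumptions~\ref{as:stab} and~\ref{as:score} hold. On every grid, the EM scheme \eqref{eq:EM} satisfies
\[
W_2(\Law(Y_N),p_{t_N})\le CSe^{C\Gamma}\Big(\Mom e^{-2T}+\mathcal E+L^{3/2}\Mom\Delta\Big).
\]
The DDPM sampler \eqref{eq:DDPM} satisfies the same bound without the factor $e^{C\Gamma}$.
\end{thm}

One grid, independent of the target, achieves $\Delta=O(1/N)$.

\begin{cor}\label{cor:graded}
Let Assumptions~\ref{as:stab} and~\ref{as:score} hold, and let
\begin{equation}\label{eq:grid}
t_k=-2\log\bigg(1-\Big(\frac{N-k}{N+2}\Big)^3\bigg),\qquad k=0,\dots,N.
\end{equation}
For the DDPM sampler with any $N\ge1$, and for the EM scheme with $N\ge S$,
\begin{equation}\label{eq:rate}
W_2(\Law(Y_N),\piD)\le CS\bigg(\mathcal E+L^{3/2}\,\frac{\sqrt d+\|X_0\|}{N}\bigg).
\end{equation}
In particular, under Assumption~\ref{as:semi}, the right-hand side is at most $Ce^{KR^2/16}\big(A\,\mathcal E+A^{5/2}\Mom/N\big)$.
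\end{cor}

\begin{remark}
An accuracy $\delta\le\Mom$ is reached when $\mathcal E\le\delta/(CS)$ and $N\ge CSL^{3/2}\Mom/\delta$. The condition $N\ge S$ is then automatic.
\end{remark}

For constant steps and $t_N=0$, one has $\Delta\le C\sqrt\gamma$. Semiconvexity and finite Fisher information raise the order to one.

\begin{thm}\label{thm:const}
Let Assumptions~\ref{as:semi} and~\ref{as:score} hold, let $S,L$ be as in \eqref{eq:SL}, and suppose that $\mathcal I=\E|\nabla U(X_0)|^2<\infty$. For any $\gamma\in(0,1]$, the EM scheme with $t_k=(N-k)\gamma$ satisfies
\[
W_2(\Law(Y_N),\piD)\le CSe^{C\gamma(T+S)}\Big(\Mom e^{-2T}+\mathcal E+L^{3/2}\sqrt{1+K}\,\Mom\gamma\Big)+C\sqrt{\mathcal I}\,\gamma.
\]
\end{thm}

The next result keeps both the algorithm and the score assumption of \citet{bs}.

\begin{thm}\label{thm:aux}
Let Assumptions~\ref{as:stab} and~\ref{as:aux} hold. The EM scheme with constant stepsize $\gamma=(T-\epsilon)/N\le1$ satisfies
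\[
W_2(\Law(Y_N),\piD)\le2\Mom\sqrt\epsilon+CS\big(\Mom e^{-2T}+\sqrt{\varepsilon_{\mathrm{SN}}}\big)+C(1+\ell)e^{C(1+\ell)T}\big(\sqrt d\,\gamma+\|D\|\gamma^\alpha\big).
\]
\end{thm}

\begin{remark}
The last term replaces both $O(\sqrt d\,\gamma^{1/2})$ and $O(d\,\gamma^\alpha)$ in \citet{bs}, and their Assumption 3.b on $\nabla_xs$ is not needed. The coefficient of $\sqrt{\varepsilon_{\mathrm{SN}}}$ printed there tends to zero as $T\to\infty$, which no valid bound can do. Indeed, take $\piD=\mathcal N(0,1)$ and $s(t,\hat\theta,x)=-x+\eta e^{-t}$. Then $\varepsilon_{\mathrm{SN}}=\eta^2/2$ is admissible for every $T$, while the output tends to $\mathcal N(\eta,1)$ as $\gamma\to0$, $\epsilon\to0$ and $T\to\infty$.
\end{remark}

We turn to optimality.

\begin{thm}\label{thm:lower}
\begin{enumerate}[label=(\roman*)]
\item Let $\piD=\pi_\infty$ and let the score be exact. On every grid with $t_N=0$, the EM scheme satisfies $W_2(\Law(Y_N),\piD)\ge(1-e^{-T})^2\sqrt d/(3N)$.
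\item Fix $K,\mu>0$. There is $c=c(K,\mu)>0$ such that, for each $R\ge4/\sqrt K$, some distribution $\pi_\star$ on $\R$ satisfies Assumption~\ref{as:semi}, has $\Mom+\sqrt{\mathcal I}\le R/c$, and has the following two properties.
\begin{enumerate}[label=(\alph*)]
\item For all small $\eta>0$, there is $\pi'$ satisfying Assumption~\ref{as:semi} with the same constants, whose score at each time $t>0$ is uniformly within $\eta e^{-t}$ of that of $\pi_\star$, and such that
\[
W_2(\pi_\star,\pi')\ge cR^{-3}e^{KR^2/16}\,\eta.
\]
\item Run the EM scheme with the exact score, $t_k=(N-k)\gamma$ and $N=\lceil2\gamma^{-1}\log(1/\gamma)\rceil$. For all small $\gamma$, and for $\piD$ equal to at least one of $\pi_\star$ and its translate by $-1$,
\[
W_2(\Law(Y_N),\piD)\ge cR^{-7}e^{KR^2/16}\,\gamma.
\]
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{remark}
Part (ii)(a) applies to every sampler that sees the data only through $s$. The score of $\pi_\star$ is an estimator with $\mathcal E\le\eta$ for both targets, and no output can be closer than $\frac12W_2(\pi_\star,\pi')$ to both. Part (ii)(b) matches Theorem~\ref{thm:const} up to a power of $R$. Part (i) is a version, for arbitrary grids, of the Gaussian lower bounds of \citet{gnz} and \citet[Proposition 3.1]{koike}.
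\end{remark}

\subsection{Examples of Potentials Satisfying Assumption \ref{as:stab}}

\subsubsection{Discontinuous gradients}

The elastic net potential $|x|^2+\sum_i|x_i|$ satisfies Assumption~\ref{as:semi} with $K=R=0$ and $\mu=2$, and has $\Mom+\sqrt{\mathcal I}\le C\sqrt d$. With the exact score, the error is at most $C\sqrt d/N$ on the grid \eqref{eq:grid}. It is at most $C\sqrt d\,\gamma$ for constant steps and $\frac12\log(1/\gamma)\le T\le1/\gamma$. More generally, Theorem~\ref{thm:const} applies to every potential in Assumption~\ref{as:semi} whose gradient grows polynomially, such as $\max\{|x|,|x|^2\}-\frac12|x|^2$.

\subsubsection{Discontinuous potentials}

Let $U(x)=\frac12|x|^2+\sum_iW_i(x_i)$, with arbitrary measurable $W_i:\R\to[0,\omega]$. By Proposition~\ref{prop:classes}(b) and (d), one can take $S=L=6e^\omega$ in every dimension. Thus \eqref{eq:rate} holds although the potential may be nowhere continuous.

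Such targets need not belong to case (c). Take $e^{-W_i}\propto1+\mathbf 1_{(0,\infty)}$, and let $\psi=\log(1+\Phi)$, with $\Phi$ the standard normal distribution function. Then
\[
\log p_t(x)=\text{const}-\tfrac12|x|^2+\sum_i\psi\big(\sqrt{\lambda_t}\,x_i\big).
\]
Since $\psi$ is bounded and not constant, $\sup\psi''>0$. The best upper bound on $I_d+\nabla^2\log p_t$ is therefore $\lambda_t\sup\psi''$. This is of order $1/t$ near zero and is not integrable.

\section{Related Work and Comparison}

One line of work bounds the Kullback--Leibler divergence or the total variation distance, under weak assumptions on the data \citep{chen,benton,cdg,jzl}. Such bounds do not control $W_2$ by themselves. \citet{koike} converts them through a transport inequality for the law of the sampler, and obtains that inequality from an integrable one-sided Lipschitz bound on the learned score.

A second line works directly in $W_2$ by synchronous coupling, first for strongly log-concave data \citep{gnz} and then for weakly convex or semiconvex potentials \citep{gso,bs}. Order one comes from the fact that the leading local errors are martingale increments \citep{avd,koike,zpw}. We use this cancellation inside each block. The underlying martingale property of the score also drives the analyses of \citet{benton} and \citet{cdg}. Telescoping along an exact evolution is classical in numerical analysis, and the stability of the backward dynamics of SGMs has been studied in other ways by \citet{strasman} and \citet{dupuis}. Our contribution is to combine the martingale cancellation with $W_2$ stability of the posteriors, and to identify the sharp size of the resulting constant. Table~\ref{tab:comp} compares the bounds.

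\begin{table}[h]
\centering\small
\caption{Discretization error in $W_2$ for first-order stochastic samplers.}\label{tab:comp}
\begin{tabular}{|p{4.3cm}|p{2.5cm}|p{3.6cm}|p{3.6cm}|}
\hline
Assumption on $\piD$ & Error & Constant & Reference\\\hline
Assumption~\ref{as:semi} & $\sqrt{d\gamma}$ or $d\gamma^\alpha$ & superexponential in $T$ & \citet{bs}\\\hline
$U\in C^1$ weakly convex, curvature bounded above & $\sqrt d/N$ up to logarithms & Gr\"onwall factor & \citet{zpw}\\\hline
H\"older perturbation of a strongly convex potential & $\sqrt d/N$ up to logarithms & Gr\"onwall factor & \citet{st}\\\hline
Proposition~\ref{prop:classes}(c) & $\sqrt{d\log N}/N$ & $e^{\bar g}$ & \citet{koike}\\\hline
Assumption~\ref{as:stab} & $\sqrt d/N$ & $SL^{3/2}$ & Corollary~\ref{cor:graded}\\\hline
Assumption~\ref{as:semi} & $\sqrt d/N$ & $A^{5/2}e^{KR^2/16}$ & Corollary~\ref{cor:graded}\\\hline
\end{tabular}
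\end{table}

To compare constants under Assumption~\ref{as:semi}, recall from \citet{bs} that $U$ is weakly convex with parameters $(\mu,M)$, where $2\sqrt M\tanh(R\sqrt M/2)=(K+\mu)R$. In particular, $M\ge(K+\mu)^2R^2/4$. (Their final bounds use $K+\mu$ as a proxy for $M$.) With these parameters, the exponent in \citet[Corollary 3.2]{koike} is at least
\[
\frac{2M}{\min\{\mu^2,1\}}\ge\frac{(K+\mu)^2R^2}{2\min\{\mu^2,1\}}\ge2KR^2.
\]
Our exponent is $KR^2/16$, and our dependence on $1/\mu$ is polynomial instead of exponential.

Some results are not comparable with ours. \citet{koike} also treats general log-concave targets, which need not satisfy Assumption~\ref{as:stab}. \citet{zpw} obtain a higher order for a different scheme under additional smoothness. \citet{hiro} replaces $d$ by an intrinsic dimension, with a constant exponential in the inverse of the early stopping time. Finally, we do not claim that the powers of $L$ and $A$ in our bounds are optimal.

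\appendix
\section*{Appendix}

\section{Regularity of the Score Function and of the Backward Kernels}

Assumption~\ref{as:stab} holds throughout this section. Let $\phi(t)=-\log\lambda_t$, so that $\phi'(t)=2/\sigma_t^2$ is decreasing and at least $2$. Differentiating the Gaussian convolution that defines $p_t$ gives
\begin{equation}\label{eq:tweedie}
\nabla\log p_t(x)=\sigma_t^{-2}\Big(e^{-t}\!\int z\,\pi_{t,x}(\rmd z)-x\Big),\qquad
\nabla b_t(x)=-I_d+2\lambda_t\big(\sigma_t^{-2}\Cov(\pi_{t,x})-I_d\big).
\end{equation}
Since $1+2\lambda_t=\coth t$, it follows that
\begin{equation}\label{eq:lip}
\nabla b_t\succeq-\coth(t)I_d,\qquad|\nabla b_t|_{\mathrm{op}}\le2L/\sigma_t^2=L\phi'(t).
\end{equation}

\begin{lem}\label{lem:stab}
Let $S_r=1+(S-1)e^{-2r}$. For $0\le r\le t$ and probability measures $\nu,\nu'$ with finite second moments,
\[
W_2(\nu P_{t,r},\nu'P_{t,r})\le S_re^{r-t}\,W_2(\nu,\nu').
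\]
\end{lem}

\begin{proof}
We may assume $r<t$. Given $X_0=z$ and $X_t=x$, the variable $X_r$ is Gaussian. Its covariance does not depend on $(z,x)$, and its mean is $a_1z+a_2x$, where $a_1=\sinh(t-r)/\sinh t$ and $a_2=\sinh r/\sinh t$. Couple $\pi_{t,x}$ and $\pi_{t,y}$ optimally and use the same Gaussian noise. This gives
\[
W_2(P_{t,r}(x,\cdot),P_{t,r}(y,\cdot))\le(a_2+a_1Se^{-t})|x-y|.
\]
Since $a_2+a_1e^{-t}=e^{r-t}$ and $a_1\le e^{-r}$, the constant is at most $S_re^{r-t}$. Integrate the squared inequality against an optimal coupling of $\nu$ and $\nu'$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\bar Y$ solve \eqref{eq:back} from a square-integrable initial condition at a time not later than $u_k$. For $u<T$,
\begin{equation}\label{eq:ito}
\rmd\big[b_{T-u}(\bar Y_u)\big]=\bar Y_u\,\rmd u+\sqrt2\,\nabla b_{T-u}(\bar Y_u)\,\rmd\bar B_u.
\end{equation}
Moreover, $\bar Y_{u_{k+1}}=\bar Y_{u_k}+\gamma_kb_{t_k}(\bar Y_{u_k})+\sqrt{2\gamma_k}Z_{k+1}+\rho_k+\zeta_k$, where
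\[
\rho_k=\int_{u_k}^{u_{k+1}}(u_{k+1}-u)\bar Y_u\,\rmd u,\qquad
\zeta_k=\sqrt2\int_{u_k}^{u_{k+1}}(u_{k+1}-u)\nabla b_{T-u}(\bar Y_u)\,\rmd\bar B_u.
\]
The $\zeta_k$ are martingale increments, and $\|\zeta_k\|^2\le8dL^2\gamma_k^3/\sigma_{t_k}^4$. This includes the case $t_{k+1}=0$.
\end{lem}

\begin{proof}
By the Fokker--Planck equation, $v=\nabla\log p_t$ satisfies $\partial_tv=v+(\nabla v)b+\Delta v$. Hence $-\partial_tb+(\nabla b)b+\Delta b=b-2v=x$, and It\^o's formula gives \eqref{eq:ito}. Integrating \eqref{eq:ito} twice gives the expansion.

The function $t\mapsto(t-t_{k+1})/\sigma_t^2$ is non-decreasing on $(t_{k+1},t_k]$, being the product of $1-t_{k+1}/t$ and $t/\sigma_t^2$. By \eqref{eq:lip},
\begin{equation}\label{eq:weight}
(u_{k+1}-u)\,|\nabla b_{T-u}|_{\mathrm{op}}\le2L\gamma_k/\sigma_{t_k}^2,\qquad u\in[u_k,u_{k+1}).
\end{equation}
It\^o's isometry gives the bound on $\zeta_k$. If $t_{k+1}=0$, write the expansion on $[u_k,u']$ and let $u'\uparrow T$. The stochastic integrals converge in $L^2$ by \eqref{eq:weight} and dominated convergence.
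\end{proof}

\section{Further Details on Assumption \ref{as:stab}}\label{app:classes}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
We use the Hamilton--Jacobi method of \citet{bgl}. Let $\nu_v=\pi_{t,x+v(y-x)}$ for $v\in[0,1]$, and $h=e^{-t}\sigma_t^{-2}(y-x)$. Then $\nu_v\propto e^{v\langle h,\cdot\rangle}\nu_0$. For bounded Lipschitz $f$, put $f_0=f$ and $f_v(z)=\inf_{z'}\{f(z')+|z-z'|^2/(2v)\}$. This function is bounded and Lipschitz in $(v,z)$, and $\partial_vf_v=-\frac12|\nabla f_v|^2$ almost everywhere. Since $\nu_v$ has a density, for almost every $v$,
\begin{align*}
\frac{\rmd}{\rmd v}\int f_v\,\rmd\nu_v&=-\tfrac12\|\nabla f_v\|_{L^2(\nu_v)}^2+\Cov_{\nu_v}(f_v,\langle h,\cdot\rangle)\\
&\le-\tfrac12\|\nabla f_v\|_{L^2(\nu_v)}^2+\sqrt{\Lambda L}\,\sigma_t^2|h|\,\|\nabla f_v\|_{L^2(\nu_v)}\le\tfrac12\Lambda Le^{-2t}|x-y|^2.
\end{align*}
Integrate in $v$ and use Kantorovich duality, $\frac12W_2^2(\nu_0,\nu_1)=\sup_f(\int f_1\rmd\nu_1-\int f\rmd\nu_0)$. The last assertion is the Poincar\'e inequality for linear functions, obtained by truncation.
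\end{proof}

The Poincar\'e bounds in the next lemma follow the reflection coupling method of \citet{cw} and \citet{eberle}. The covariance bound has no exponential factor, and this is what keeps $L$ polynomial.

\begin{lem}\label{lem:poinc}
Let $\mu>0$ and $K,R,G\ge0$. Let $\nu\propto e^{-V}$, where $V$ is locally Lipschitz and $\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge|x-y|\,\kappa(|x-y|)$ for all $x,y$ outside a null set.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa(r)=-Kr$ for $r<R$ and $\kappa(r)=\mu r$ for $r\ge R$, then
\[
\CP(\nu)\le e^{KR^2/8}\big(R^2/8+\mu^{-1}\big),\qquad\Cov(\nu)\preceq4\max\{R^2,\mu^{-1}\}I_d.
\]
\item If $\kappa(r)=\mu r-G$, then $\CP(\nu)\le3\mu^{-1}e^{G^2/(4\mu)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Convolving $V$ with a compactly supported mollifier preserves the hypothesis. The mollified potentials converge locally uniformly and have a common lower bound $\mu|x|^2/4-\text{const}$. By dominated convergence, we may therefore assume that $V$ is smooth.

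\emph{Poincar\'e constant.} Let $\Psi(r)=\frac14\int_0^r\kappa$, and define $f$ by
\[
f(0)=0,\qquad f'(r)=e^{\Psi(r)}\int_r^\infty ve^{-\Psi(v)}\,\rmd v.
\]
In case (i), $f'=4/\mu$ on $[R,\infty)$, and $0<f'\le e^{KR^2/8}(R^2/2+4/\mu)$ on $[0,R]$. In case (ii), with $r_0=G/\mu$,
\[
\frac4\mu\le f'(r)=\frac4\mu+r_0e^{\mu(r-r_0)^2/8}\int_r^\infty e^{-\mu(v-r_0)^2/8}\rmd v\le\frac4\mu+r_0\sqrt{\frac{8\pi}{\mu}}\,e^{G^2/(8\mu)}\le\frac{12}{\mu}e^{G^2/(4\mu)}.
\]
The last step uses $\sqrt{\pi/2}\,z\le2e^{z^2/8}$. In both cases $f'$ is locally Lipschitz and bounded away from zero. With $a=\sup f'$, we have $4f''-\kappa f'=-4r\le-4f/a$ almost everywhere.

Couple two solutions of $\rmd\xi_t=-\nabla V(\xi_t)\rmd t+\sqrt2\,\rmd B_t$ by reflection. Until they meet, their distance satisfies $\rmd r_t\le-\kappa(r_t)\rmd t+2\sqrt2\,\rmd w_t$ for a scalar Brownian motion $w$. The It\^o--Tanaka formula gives $\E f(r_t)\le e^{-4t/a}f(|x-y|)$, where $x,y$ are the starting points. Since $f(r)$ is comparable to $r$, the Langevin semigroup sends each centered Lipschitz function to zero in $L^2(\nu)$ at rate $O(e^{-4t/a})$. The semigroup is self-adjoint and Lipschitz functions are dense, so the spectral theorem gives $\CP(\nu)\le a/4$.

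\emph{Covariance in case (i).} Let $\varrho=\max\{R,\mu^{-1/2}\}$ and $|h|\le1/\varrho$. Run the Langevin diffusions for $V$ and $V-\langle h,\cdot\rangle$ from the same point with the same noise. Whenever their distance $r_t$ is at least $\varrho$, we have $\dot r_t\le-\mu r_t+|h|\le0$. Thus $r_t\le\varrho$ for all $t$. Letting $t\to\infty$ yields a coupling of $\nu$ and $\nu_h\propto e^{\langle h,\cdot\rangle}\nu$ at distance at most $\varrho$, so their means differ by at most $\varrho$.

The difference of these means is the gradient of $h\mapsto\log\E e^{\langle h,\xi-\E\xi\rangle}$, where $\xi\sim\nu$. Hence this function is at most $1$ for $|h|\le1/\varrho$. For a unit vector $v$,
\[
1+\frac{\operatorname{Var}\langle v,\xi\rangle}{2\varrho^2}\le\E\cosh\frac{\langle v,\xi-\E\xi\rangle}{\varrho}\le e.
\]
Therefore $\operatorname{Var}\langle v,\xi\rangle\le4\varrho^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
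Write $\lambda=\lambda_t$. Recall that $\sigma_t^{-2}=1+\lambda$, and note that $(1+\lambda)/(\mu+\lambda)\le1+\mu^{-1}$.

(a) If $\lambda\ge2K+1$, the potential of $\pi_{t,x}$ is strongly convex with constant $\lambda-K\ge(1+\lambda)/2$. Its Poincar\'e constant, and hence its covariance, is at most $2\sigma_t^2$. If $\lambda<2K+1$, apply Lemma~\ref{lem:poinc}(i) with parameters $(K,\mu+\lambda,R)$. Since $1+\lambda\le2(1+K)$, this gives $\CP(\pi_{t,x})\le Ae^{KR^2/8}\sigma_t^2$ and $\Cov(\pi_{t,x})\preceq8A\sigma_t^2I_d$. Lemma~\ref{lem:tilt} applies with $\Lambda=2Ae^{KR^2/8}$ and $L=8A$.

(b) If $W=0$, Lemma~\ref{lem:poinc}(ii) with $\mu+\lambda$ in place of $\mu$ gives $\CP(\pi_{t,x})\le3(1+\mu^{-1})e^{G^2/(4\mu)}\sigma_t^2$. Multiplying a density by $e^{-W}$ and renormalizing increases its Poincar\'e constant by a factor at most $e^\omega$ \citep{hs}. Apply Lemma~\ref{lem:tilt} with $L=\Lambda$.

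(c) We have $\nabla b_r\preceq(-1+2e^{-2r}g(e^{-2r}))I_d$. The scalar factor integrates over $(0,t)$ to at most $-t+\bar g$. Synchronous coupling in \eqref{eq:back} thus gives $S=e^{\bar g}$. By \eqref{eq:tweedie}, $\sigma_t^{-2}\Cov(\pi_{t,x})\preceq(1+\sigma_t^2g(e^{-2t}))I_d$. Finally, $(1-v)g(v)\le\bar g$ because $g$ is non-decreasing.

(d) The posteriors are products, so their covariances are block diagonal and $W_2^2$ adds over the factors.
\end{proof}

\section{Proof of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_k=\Law(Y_k)$. These laws have finite second moments, by \eqref{eq:lip} and Assumption~\ref{as:score}. We treat the EM scheme first.

\paragraph{Construction of the blocks.}
Each non-empty $J_i$ is an interval of integers. Its largest element forms a block by itself. Every other $k\in J_i$ has $\phi(t_{k+1})\in[i,i+1)$, and we group these indices by the value of $\lfloor L(\phi(t_{k+1})-i)\rfloor$. This divides $J_i$ into at most $3L$ blocks of consecutive indices.

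Since $\phi'$ is decreasing, $2\gamma_k/\sigma_{t_k}^2\le\phi(t_k)-\phi(t_{k+1})$. Therefore each block $\Bl=\{a,\dots,c-1\}$ satisfies
\begin{equation}\label{eq:block}
\sum_{a<k<c}\frac{2L\gamma_k}{\sigma_{t_k}^2}\le1,\qquad t_a-t_c\le1.
\end{equation}
Using $\gamma_k\le\min\{1,t_k\}$ for the largest element of $J_i$, we also obtain
\begin{equation}\label{eq:cell}
\sum_{k\in J_i}\frac{\gamma_k}{\sigma_{t_k}^2}\le\frac12+\frac1{\sigma_1^2}\le2.
\end{equation}

\paragraph{Upper bound on the error of one block.}
For $\Bl=\{a,\dots,c-1\}$, set $\delta_c=W_2(q_c,q_aP_{t_a,t_c})$. Let $\bar Y$ solve \eqref{eq:back} from $\bar Y_{u_a}=Y_a$. Put $\err_k=\bar Y_{u_k}-Y_k$ and $\xi_k=\nabla\log p_{t_k}(Y_k)-s(t_k,\hat\theta,Y_k)$. By Lemma~\ref{lem:step}, for $a\le n\le c$,
\[
\err_n=\sum_{a\le k<n}\Big[\gamma_k\big(b_{t_k}(\bar Y_{u_k})-b_{t_k}(Y_k)\big)+2\gamma_k\xi_k+\rho_k+\zeta_k\Big].
\]
The $\zeta_k$ are orthogonal in $L^2$, and $\err_a=0$. By \eqref{eq:lip},
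\[
\|\err_n\|\le\sum_{a<k<n}\frac{2L\gamma_k}{\sigma_{t_k}^2}\|\err_k\|+\sum_{k\in\Bl}\big(2\gamma_k\varepsilon_k+\|\rho_k\|\big)+\Big(\sum_{k\in\Bl}\|\zeta_k\|^2\Big)^{1/2}.
\]
The discrete Gr\"onwall lemma and \eqref{eq:block} give
\begin{equation}\label{eq:delta}
\delta_c\le\|\err_c\|\le C\sum_{k\in\Bl}\big(\gamma_k\varepsilon_k+\|\rho_k\|\big)+CL\sqrt d\,\Big(\sum_{k\in\Bl}\frac{\gamma_k^3}{\sigma_{t_k}^4}\Big)^{1/2}.
\end{equation}

\paragraph{Propagation by the exact kernels.}
Define $F_0=e^{-T}W_2(\pi_\infty,p_T)\le\Mom e^{-2T}$ and, block by block, $F_c=F_a+e^{-t_c}\delta_c$. Let $0=a_0<a_1<\dots<a_j=a$ be consecutive block endpoints, and let $r\le t_a$. Consider the chain of measures
\[
p_r=p_TP_{T,r},\quad q_{a_0}P_{t_{a_0},r},\quad q_{a_1}P_{t_{a_1},r},\quad\dots,\quad q_{a_j}P_{t_{a_j},r}.
\]
The first pair is the image under $P_{T,r}$ of $(p_T,\pi_\infty)$. Each later pair is the image under some $P_{t_c,r}$ of two measures at distance $\delta_c$. Lemma~\ref{lem:stab} and the triangle inequality yield
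\begin{equation}\label{eq:tele}
W_2(q_aP_{t_a,r},p_r)\le e^rS_rF_a.
\end{equation}
In particular, the process $\bar Y$ of the block starting at $a$ satisfies $\|\bar Y_{T-r}\|\le\Mom+e^rS_rF_a$. Since $t_a-t_c\le1$, for $k\in\Bl$ we get
\[
e^{-t_c}\|\rho_k\|\le C\gamma_k^2\big(e^{-t_k}\Mom+(1+Se^{-2t_k})F_a\big).
\]
Substituting in \eqref{eq:delta} gives
\begin{equation}\label{eq:rec}
\begin{split}
F_c\le{}&\Big(1+C\sum_{k\in\Bl}\gamma_k^2(1+Se^{-2t_k})\Big)F_a+C\sum_{k\in\Bl}e^{-t_k}\big(\gamma_k\varepsilon_k+\Mom\gamma_k^2\big)\\
&+CL\sqrt d\,\Big(\sum_{k\in\Bl}\gamma_k^2\lambda_{t_k}\frac{\gamma_k}{\sigma_{t_k}^2}\Big)^{1/2}.
\end{split}
\end{equation}

\paragraph{Final upper bound.}
Let $\Delta_i=\max_{k\in J_i}\gamma_k\sqrt{\lambda_{t_k}}$. By \eqref{eq:cell}, and by the Cauchy--Schwarz inequality over the at most $3L$ blocks of $J_i$,
\[
\sum_{k\in J_i}e^{-t_k}\gamma_k^2\le2\Delta_i,\qquad
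\sum_{\Bl\subset J_i}\Big(\sum_{k\in\Bl}\gamma_k^2\lambda_{t_k}\frac{\gamma_k}{\sigma_{t_k}^2}\Big)^{1/2}\le\sqrt{6L}\,\Delta_i.
\]
Iterating \eqref{eq:rec} gives $F_N\le Ce^{C\Gamma}(\Mom e^{-2T}+\mathcal E+L^{3/2}\Mom\Delta)$. We conclude by \eqref{eq:tele} with $a=N$ and $r=t_N\le1$.

\paragraph{The DDPM sampler.}
The update \eqref{eq:DDPM} can be written as
\[
Y_{k+1}=\cosh(\gamma_k)Y_k+\sinh(\gamma_k)\big(b_{t_k}(Y_k)-2\xi_k\big)+\sigma_{\gamma_k}Z_{k+1}.
\]
Equations \eqref{eq:back} and \eqref{eq:ito} form a system for $(\bar Y,b(\bar Y))$ with linear drift. Variation of constants gives
\[
\bar Y_{u_{k+1}}=\cosh(\gamma_k)\bar Y_{u_k}+\sinh(\gamma_k)b_{t_k}(\bar Y_{u_k})+\sigma_{\gamma_k}Z_{k+1}+\zeta_k',
\]
where
\[
\zeta'_k=\sqrt2\int_{u_k}^{u_{k+1}}\Big[\Big(\cosh(u_{k+1}-u)-\frac{\sigma_{\gamma_k}}{\sqrt{2\gamma_k}}\Big)I_d+\sinh(u_{k+1}-u)\nabla b_{T-u}(\bar Y_u)\Big]\rmd\bar B_u.
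\]
By \eqref{eq:weight}, the integrand has operator norm at most $CL\gamma_k/\sigma_{t_k}^2$. The Lipschitz constant of $x\mapsto(\cosh\gamma_k-1)x+\sinh(\gamma_k)b_{t_k}(x)$ obeys the same bound. Hence \eqref{eq:delta} holds with $\rho_k=0$. The coefficient of $F_a$ in \eqref{eq:rec} is then $1$, and $\Gamma$ does not appear.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graded}]
Let $v_k=(N-k)/(N+2)$. Factoring $1-v^3$ gives
\[
\gamma_k\le2\log\frac{1-v_{k+1}}{1-v_k}\le\frac2{k+2}\le1.
\]
The mean value theorem gives $\gamma_k\le6N^{-1}v_k^2e^{t_k/2}$. These two bounds imply $\Gamma\le3+36S/N$. Since $v_k^3=1-e^{-t_k/2}\le\sigma_{t_k}^2$,
\[
\gamma_k\sqrt{\lambda_{t_k}}\le\frac6N\sigma_{t_k}^{1/3}e^{-t_k/2}\le\frac6N\min\big\{\lambda_{t_k}^{-1/6},\lambda_{t_k}^{1/4}\big\}.
\]
Summing two geometric series gives $\Delta\le C/N$. Finally, $t_N=0$ and $e^{-2T}\le1-v_0^3\le6/N$. Apply Theorem~\ref{thm:main}.
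\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $\tau=1/(8(1+K))$, and let $n$ be the first index with $t_n\le\tau$. The grid $t_0,\dots,t_n$ has $\Gamma\le\gamma(T+S)$ and $\Delta\le C\gamma\sqrt{\lambda_\tau}\le C\gamma\sqrt{1+K}$. By Theorem~\ref{thm:main}, $W_2(\Law(Y_n),p_{t_n})$ is bounded by the first term in the statement. For $n=0$ this follows from $W_2(\pi_\infty,p_T)\le\Mom$. If $n=N$, we are done.

Otherwise, let $\bar Y$ solve \eqref{eq:back} from $\bar Y_{u_n}\sim p_{t_n}$, coupled optimally with $Y_n$ and independently of the later Brownian increments. Put $\err_k=\bar Y_{u_k}-Y_k$. Suppose that $x\mapsto x+\gamma b_{t_k}(x)$ is $l_k$-Lipschitz, with $l_k\ge1$. Since $\zeta_k$ is orthogonal to the past,
\[
\|\err_{k+1}\|\le\big(l_k^2\|\err_k\|^2+\|\zeta_k\|^2\big)^{1/2}+2\gamma\varepsilon_k+\|\rho_k\|.
\]
As in \citet{avd}, induction gives
\begin{equation}\label{eq:sync}
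\|\err_N\|\le\Big(\prod_{k=n}^{N-1}l_k\Big)\bigg(\|\err_n\|+\sum_{k=n}^{N-1}\big(2\gamma\varepsilon_k+\|\rho_k\|\big)+\Big(\sum_{k=n}^{N-1}\|\zeta_k\|^2\Big)^{1/2}\bigg).
\end{equation}

For $t\le\tau$ we have $\lambda_t\ge2(1+K)$, and strong convexity gives $\Cov(\pi_{t,x})\preceq(\lambda_t-K)^{-1}I_d$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:small}
\nabla b_t\preceq4(1+K)I_d,\qquad0<t\le\tau.
\end{equation}
Also $\gamma\coth t_k\le\gamma\coth\gamma<2$ for $k<N$. As $\nabla b_t$ is symmetric, \eqref{eq:lip} and \eqref{eq:small} allow $l_k=1+4(1+K)\gamma$. The product in \eqref{eq:sync} is then at most $e^{1/2}$, and the first sum is at most $C\mathcal E+\Mom\gamma$.

For the second sum, integration by parts gives $\nabla\log p_t(X_t)=-e^t\E[\nabla U(X_0)\mid X_t]$. Hence $\|b_t(X_t)\|\le\Mom+C\sqrt{\mathcal I}$ for $t\le\tau$. By \eqref{eq:ito} and It\^o's isometry, for $0<r<t_n$,
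\[
\Big(2\int_r^{t_n}\E|\nabla b_t(X_t)|_F^2\,\rmd t\Big)^{1/2}\le\|b_r(X_r)\|+\|b_{t_n}(X_{t_n})\|+\tau\Mom\le C(\Mom+\sqrt{\mathcal I}).
\]
Letting $r\downarrow0$ gives $(\sum_{k\ge n}\|\zeta_k\|^2)^{1/2}\le C\gamma(\Mom+\sqrt{\mathcal I})$. Insert these bounds in \eqref{eq:sync}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
Write $H=T-\epsilon$ and $\sY=Y^{\mathrm{aux}}$. We have $W_2(\piD,p_\epsilon)\le\|X_\epsilon-X_0\|\le2\Mom\sqrt\epsilon$. Two terms remain.

\paragraph{Upper bound on $W_2(p_\epsilon,\Law(\sY_H))$.}
Let $\varepsilon(t)=\|\nabla\log p_t(\sY_{T-t})-s(t,\hat\theta,\sY_{T-t})\|$. Divide $[\epsilon,T]$ into finitely many intervals $[r,t]$ with $L(\phi(t)-\phi(r))\le1$. Each has length at most $1/2$. On each, compare $\sY$ with the solution of \eqref{eq:back} started from $\sY_{T-t}$. Gr\"onwall's lemma and \eqref{eq:lip} give
\[
W_2\big(\Law(\sY_{T-r}),\Law(\sY_{T-t})P_{t,r}\big)\le2e\int_r^t\varepsilon(v)\,\rmd v.
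\]
Telescoping as in \eqref{eq:tele}, and then using the Cauchy--Schwarz inequality,
\[
W_2(\Law(\sY_H),p_\epsilon)\le CS\Big(\Mom e^{-2T}+\int_\epsilon^Te^{-t}\varepsilon(t)\,\rmd t\Big)\le CS\big(\Mom e^{-2T}+\sqrt{\varepsilon_{\mathrm{SN}}}\big).
\]

\paragraph{Upper bound on $W_2(\Law(\sY_H),\Law(Y_N))$.}
Additive noise is known to improve the order of the Euler scheme for drifts without second derivatives; see \citet{bdg} and, for the Langevin algorithm, \citet{pw}. We obtain the required estimate from the forward--backward decomposition of \citet{lz}.

Condition on $\hat\theta$. The drift $\beta(u,x)=x+2s(T-u,\hat\theta,x)$ is Lipschitz in $x$ with constant $l=1+2\ell$. By Gr\"onwall's lemma,
\begin{equation}\label{eq:mom}
\sup_{u\le H}\|\sY_u\|\le e^{lT}\big(\sqrt d+\sqrt{2dT}+2DT\big).
\end{equation}
Write $\beta_u=\beta(u,\sY_u)$, so that $|\beta_u|\le l|\sY_u|+2D$. Let $\|\cdot\|_*$ be the norm of $L^2([0,H]\times\Omega)$.

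Let $\mathsf R$ be the law of the stationary OU process on $[0,H]$. We use the following theorem \citep{follmer,leonard}. If a path law has finite relative entropy $\mathcal H$ with respect to $\mathsf R$, then its canonical process solves $\rmd x_u=(-x_u+a_u)\rmd u+\sqrt2\,\rmd B_u$, with $B$ a Brownian motion, $a$ adapted and $\frac14\|a\|_*^2\le\mathcal H$.

By Girsanov's theorem, the law of $\sY$ has relative entropy $\frac14\|\beta+\sY\|_*^2$. Since $\mathsf R$ is reversible, the law of $\widehat\sY_r=\sY_{H-r}$ has the same relative entropy. In its own filtration, therefore,
\[
\rmd\widehat\sY_r=\widehat\beta_r\,\rmd r+\sqrt2\,\rmd\widehat B_r,\qquad\|\widehat\beta\|_*\le\|\beta\|_*+2\|\sY\|_*.
\]

Let $f_k:\R^d\to\R^d$ be smooth and $l$-Lipschitz, with bounded second derivatives. Apply It\^o's formula to $f_k(\sY)$ and to $f_k(\widehat\sY)$, and subtract. The second-order terms cancel, and for $u\in[u_k,u_{k+1}]$,
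\[
2\big(f_k(\sY_u)-f_k(\sY_{u_k})\big)=\int_{u_k}^u\nabla f_k(\sY_r)\,\rmd\sY_r-\int_{H-u}^{H-u_k}\nabla f_k(\widehat\sY_r)\,\rmd\widehat\sY_r.
\]
Set $Q_n=\sum_{k<n}\int_{u_k}^{u_{k+1}}(f_k(\sY_u)-f_k(\sY_{u_k}))\,\rmd u$, and $\Theta_r=(u_{k+1}-r)\nabla f_k(\sY_r)$ for $r\in[u_k,u_{k+1})$. By Fubini's theorem,
\[
2Q_n=\int_0^{u_n}\Theta_r\,\rmd\sY_r-\int_{H-u_n}^H\Theta_{H-r}\,\rmd\widehat\sY_r.
\]
Each integrand is adapted to the filtration of its integrator and has operator norm at most $l\gamma$. It\^o's isometry and \eqref{eq:mom} give
\[
\|Q_n\|\le l\gamma\big(\sqrt{2dT}+\sqrt T(\|\beta\|_*+\|\sY\|_*)\big)\le Cle^{ClT}(\sqrt d+D)\gamma.
\]
The bound involves only the Lipschitz constant of the $f_k$. By mollification, it holds for $f_k=\beta(u_k,\cdot)$. With this choice,
\[
\|\sY_{u_n}-Y_n\|\le l\gamma\sum_{k<n}\|\sY_{u_k}-Y_k\|+\|Q_n\|+2TD\gamma^\alpha.
\]
Apply Gr\"onwall's lemma, use $\gamma\le\gamma^\alpha$, and take the $L^2$ norm over $\hat\theta$. This gives the last term of the statement.
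\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Here $b_t(x)=-x$, so $Y_k\sim\mathcal N(0,(1+v_k)I_d)$ with $v_0=0$ and $v_{k+1}=(1-\gamma_k)^2v_k+\gamma_k^2$. Thus $v_N=\sum_kw_k^2$, where $w_k=\gamma_k\prod_{j>k}(1-\gamma_j)\ge0$. We have $\sum_kw_k=1-\prod_j(1-\gamma_j)\in[1-e^{-T},1]$. Hence $(1-e^{-T})^2/N\le v_N\le1$. The distance equals $\sqrt d(\sqrt{1+v_N}-1)\ge\sqrt d\,v_N/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
In this proof, $c$ and $c'$ are positive constants that depend only on $K$ and $\mu$.

\paragraph{The target.}
Let $\chi(z)=-z$ for $|z|<R/2$, and $\chi(z)=(R/2)\operatorname{sign}z$ otherwise. Define $\pi_\star\propto e^{-U}$ by $U(0)=0$ and $U'(z)=\mu z+(K+\mu)\chi(z)$. The function $U'(z)+Kz$ is non-decreasing. If $y-x\ge R$, then $y\ge R/2$ or $x\le-R/2$, so $\chi(y)\ge\chi(x)$. Hence Assumption~\ref{as:semi} holds, and $L=8A\le c'R^2$. The measure is symmetric, so Lemma~\ref{lem:poinc}(i) gives $\Mom\le c'R$. The formula for $U'$ then gives $\sqrt{\mathcal I}\le c'R$.

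On $[-R/2,R/2]$ we have $U(z)=-Kz^2/2$. Therefore
\[
\int e^{-U}\ge\int_0^{R/2}\frac{2z}Re^{Kz^2/2}\,\rmd z\ge cR^{-1}e^{KR^2/8}.
\]
Let $w=K^{-1/2}\le R/4$. Fix an odd, non-decreasing $C^2$ function $f$, independent of $R$, with $f=1$ on $[w,\infty)$. Since the density increases on $[0,2w]$, we have $\pi_\star(|z|\ge w)\ge1/2$. Consequently,
\begin{equation}\label{eq:test}
\Cov_{\pi_\star}(f,z)\ge w/2,\qquad\|f'\|_{L^2(\pi_\star)}\le c'R^{1/2}e^{-KR^2/16}.
\end{equation}
For any $\nu$, Taylor's formula along an optimal coupling gives
\begin{equation}\label{eq:taylor}
\Big|\int f\,\rmd\nu-\int f\,\rmd\pi_\star\Big|\le\|f'\|_{L^2(\pi_\star)}W_2(\nu,\pi_\star)+\tfrac12\sup|f''|\,W_2^2(\nu,\pi_\star).
\end{equation}

\paragraph{Lower bound on the score term.}
Let $h=\eta/L$ and $\pi'\propto e^{hz}\pi_\star$. Linear tilts preserve Assumption~\ref{as:semi}, and every tilt of $\pi_{t,x}$ is again of the form $\pi_{t,y}$. The posterior means for $\pi'$ and $\pi_\star$ therefore differ by at most $L\sigma_t^2h$. By \eqref{eq:tweedie}, the scores differ by at most $\eta e^{-t}$. On the other hand, $\int f\rmd\pi'-\int f\rmd\pi_\star=h\Cov_{\pi_\star}(f,z)+o(h)$. For small $\eta$, \eqref{eq:test} and \eqref{eq:taylor} give $W_2(\pi',\pi_\star)\ge chR^{-1/2}e^{KR^2/16}$. This proves (a).

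\paragraph{Lower bound on the discretization term.}
Fix $R$ and let $\gamma\to0$. Then $e^{-T}\le\gamma^2$ and $\gamma T\to0$. Let $Y$ and $Y'$ be the schemes for $\pi_\star$ and for its translate, and put $\widetilde Y_k=Y'_k+e^{-t_k}$. The error of $Y'_N$ equals $W_2(\Law(\widetilde Y_N),\pi_\star)$. The drift for the translate is $b_t(x+e^{-t})-e^{-t}$, so
\[
\widetilde Y_0=Y_0+e^{-T},\qquad\widetilde Y_{k+1}=\widetilde Y_k+\gamma b_{t_k}(\widetilde Y_k)+\sqrt{2\gamma}\,Z_{k+1}+(e^\gamma-1-\gamma)e^{-t_k}.
\]
Thus $\widetilde Y$ is obtained from $Y$ by a deterministic shift of the Gaussian inputs. Define
\[
\Xi=e^{-T}Y_0+\frac{e^\gamma-1-\gamma}{\sqrt{2\gamma}}\sum_{k<N}e^{-t_k}Z_{k+1}.
\]
This is a centered Gaussian variable, and $\|\gamma^{-1}\Xi-2^{-3/2}\int_0^Te^{u-T}\rmd\bar B_u\|\to0$. The Gaussian change of measure gives
\begin{equation}\label{eq:cm}
\E f(\widetilde Y_N)-\E f(Y_N)=\E\big[f(Y_N)(e^{\Xi-\|\Xi\|^2/2}-1)\big]=\E[f(Y_N)\,\Xi]+O(\gamma^2).
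\end{equation}

Let $\bar Y$ solve \eqref{eq:back} with $\bar Y_0\sim p_T$ optimally coupled with $Y_0$. By \eqref{eq:tweedie} and \eqref{eq:small}, there is $C_R$, independent of $\gamma$, with $b_t'\le C_Re^{-2t}$ for all $t>0$. Hence \eqref{eq:sync} applies with $n=0$ and $l_k=1+C_R\gamma e^{-2t_k}$. The product of these constants is bounded. By Lemma~\ref{lem:step},
\[
\|\bar Y_T-Y_N\|=O\big(e^{-T}+\gamma T+(\gamma+\gamma^2T)^{1/2}\big)\to0.
\]
Set $f_t(x)=\int f\rmd\pi_{t,x}$, so that $f_t'(x)=e^{-t}\sigma_t^{-2}\Cov_{\pi_{t,x}}(f,z)$. The process $f_{T-u}(\bar Y_u)$ is a bounded martingale with terminal value $f(\bar Y_T)$. Therefore $f(\bar Y_T)=f_T(\bar Y_0)+\sqrt2\int_0^Tf'_{T-u}(\bar Y_u)\rmd\bar B_u$. Together with \eqref{eq:cm} and It\^o's isometry, this gives
\begin{equation}\label{eq:limit}
\lim_{\gamma\to0}\frac{\E f(\widetilde Y_N)-\E f(Y_N)}\gamma=\frac12\int_0^\infty\lambda_t\,\E\big[\Cov(f(X_0),X_0\mid X_t)\big]\,\rmd t.
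\end{equation}

The integrand is non-negative because $f$ is non-decreasing. The posterior mean is $Le^{-t}$-Lipschitz and $|f|\le1$. By the law of total covariance and \eqref{eq:test},
\[
\E\big[\Cov(f(X_0),X_0\mid X_t)\big]\ge w/2-L\Mom e^{-t}.
\]
This is at least $w/4$ when $e^{-t}\le cR^{-3}$. Since $\lambda_t\ge e^{-2t}$, the limit \eqref{eq:limit} is at least $cR^{-6}$. For small $\gamma$, one of $\E f(Y_N)$ and $\E f(\widetilde Y_N)$ thus differs from $\int f\rmd\pi_\star$ by at least $cR^{-6}\gamma$. Now \eqref{eq:test} and \eqref{eq:taylor} prove (b).
\end{proof}

\end{document}
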